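\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\D}{\mathcal D}
\newcommand{\Ht}{\widetilde H}
\newcommand{\Fr}{\mathrm F}

\title{Distributed estimation of the inverse Hessian\\ with optimal local sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each of $m$ machines holds about $k$ uniformly sampled terms of a
$d\times d$ Hessian $H$ and may send one short message to a server.
Derezi\'nski and Mahoney showed that determinantal averaging estimates any linear
function of $H^{-1}$ to spectral accuracy $1\pm\eta/\sqrt m$ with probability
$1-\delta$, for every $m$, when $k\gtrsim\mu d^2\eta^{-2}\log^3(d/\delta)$, where
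$\mu$ is the coherence. We give a different estimator with the same guarantee and
the same total communication that needs only
$k\gtrsim\mu d\eta^{-2}\log(d/\delta)$. There is no dependence on the condition
number, and the terms may have any rank. This sample size is optimal up to a
constant factor, even among estimators that see all of the samples. We also show
that $\mu d\log d$ is a threshold for communication. Above it, $O(d)$ numbers per
machine give the Newton step to accuracy $O(1/\sqrt m)$. A constant factor below
it, every one-round protocol needs $\Omega(d^2/\log d)$ bits per machine to do so.
\end{abstract}

\section{Introduction}

Second-order optimization and uncertainty quantification both call for a linear
function $F(H^{-1})\in\R^r$ of the inverse of a positive definite $d\times d$ matrix
\[
H=\frac1n\sum_{i=1}^nZ_i+B,\qquad Z_i\succeq0,\quad B\succeq0 .
\]
Examples are the Newton step $H^{-1}g$ and the trace $\tr(H^{-1})$. We use the
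distributed model of Derezi\'nski and Mahoney \cite{DM19}. Each of $m$ machines
receives each term $Z_i$ independently with probability $k/n$, and $B,F,k,m,n$ are
public. In a \emph{one-round protocol}, every machine sends a single message to a
server, which then outputs an estimate. We say that the instance has
\emph{coherence at most $\mu$} if
\[
Z_i\preceq\mu d\,H\quad\text{for all }i .
\]
The value $\mu=\max_i\|Z_iH^{-1}\|/d$ used in \cite{DM19} has this property. By a
\emph{Hessian sample of size $s$} we mean the matrix $\frac1s\sum_ib_iZ_i+B$ with
independent $b_i\sim\mathrm{Bernoulli}(s/n)$.

A Hessian sample has mean $H$, but its inverse does not have mean $H^{-1}$.
Determinantal averaging \cite{DM19} removes this bias by weighting each local
inverse with the determinant of the local sample, so it communicates $m(r+1)$
numbers. The main finite-sample result \cite[Theorem 2]{DM19} concerns rank-one
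$Z_i$ and $B\succ0$. It places the weighted average between
$(1\pm\eta/\sqrt m)H^{-1}$ with probability $1-\delta$, provided that
\begin{equation}\label{eq:old}
k\ge C\mu d^2\eta^{-2}\log^3(d/\delta).
\end{equation}
A server that pooled all the data would need a factor of $d\log^2(d/\delta)$ fewer
samples.

We close this gap. Our starting point is an elementary identity in which a matrix
takes the place of the scalar weight.

\begin{theorem}\label{t:identity}
Let $H_1,\dots,H_q$ be independent random matrices with mean $H$, and let $P_j$ be a
bounded matrix function of $H_1,\dots,H_{j-1}$. Set $N=\sum_jP_j$ and
$W=\sum_jP_jH_j$. Then for every fixed matrix $X$,
\[
\E[X+N-WX]-H^{-1}=(I-\E[W])(X-H^{-1}).
\]
\end{theorem}

We will choose steps $P_j$ that are small enough to keep $N$ concentrated, and that
still make the residual $I-W$ exponentially small. The bias is then a product of the
residual and the error of $X$, so a very rough $X$ and a very rough sketch of the
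residual are sufficient. Both can be supplied by a small number $m_1$ of the
machines. The resulting estimator is
\begin{equation}\label{eq:est}
\begin{gathered}
\textbf{Residual-Corrected Averaging:}\quad
\hat F_m=\frac1m\sum_{t=1}^mf_t+\frac1{m_1}\sum_{t=1}^{m_1}\big(F(U_t)-f_t\big),\\
U_t=\Ht^{-1}+a_t\big(N_t-\widehat W_t\Ht^{-1}\big).
\end{gathered}
\end{equation}
Here $f_t$ is a truncation of $F(N_t)$, the matrix $\Ht$ is a rough estimate of $H$,
$I-\widehat W_t$ is a rank-one sketch of the residual, and $a_t\in\{0,1\}$ screens
out atypical machines. When $m$ is small, the plain average of the $F(N_t)$ is used
instead. Section~\ref{s:protocol} gives the details. Throughout, $C$ denotes an
absolute constant.

\begin{theorem}\label{t:main}
Let $F$ be a linear map from symmetric matrices to $\R^r$, let $m\ge1$, and let
$\eta,\delta\in(0,1)$. In residual-corrected averaging, the machines send at most
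$m(r+1)$ numbers in total, and no machine sends more than $r+7d$. If the coherence
is at most $\mu$ and
\begin{equation}\label{eq:new}
k\ge C\mu d\,\eta^{-2}\ln(2d/\delta),
\end{equation}
then with probability at least $1-\delta$ we have $\hat F_m=F(\hat X)$ for a
symmetric matrix $\hat X$ such that
\begin{equation}\label{eq:goal}
\Big(1-\frac\eta{\sqrt m}\Big)H^{-1}\preceq\hat X\preceq
\Big(1+\frac\eta{\sqrt m}\Big)H^{-1}.
\end{equation}
\end{theorem}

Like \eqref{eq:old}, condition \eqref{eq:new} involves neither $m$, $n$, nor the
condition number of $H$. The protocol does not use $\mu$, leverage scores, or any
spectral bound. In addition, the $Z_i$ may have any rank and $B$ may be zero. The
next result shows that \eqref{eq:new} is optimal in $\mu$, $d$, $\eta$ and $\delta$
simultaneously.

\begin{theorem}\label{t:stat}
Let $d,m\ge1$, $\mu\ge5$, $\eta\le\frac12$, $\delta\le\frac18$ and
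$k\le\frac1{250}\mu d\,\eta^{-2}\ln(d/\delta)$. For all sufficiently large $n$, every
estimator $\hat X$, even one that sees the samples of all machines, violates
\eqref{eq:goal} with probability more than $\delta$ on some instance with coherence
at most $\mu$, $\operatorname{rank}Z_i\le1$ and $B\succ0$.
\end{theorem}

Determinantal averaging remains the simpler method, and it is consistent for every
$k$. Our machines compute $O(\log\frac{2d}{\delta\eta})$ singular value
decompositions, our server factors a $d\times d$ matrix, and we have not optimized
the constants.

\subsection{Distributed Newton's method}

Let $\mathcal L(w)=\frac1n\sum_i\ell_i(w)+\frac\lambda2\|w\|^2$, where the $\ell_i$ are
convex and twice differentiable. Take $Z_i=\nabla^2\ell_i(w)$ and $B=\lambda I$. As
in \cite{DM19}, the gradient $g=\nabla\mathcal L(w)$ is public and the goal is the
step $p=H^{-1}g$. Since we have no rank assumption, $\ell_i$ need not be a function
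of one linear predictor. Write $\|v\|_H=\sqrt{v^\top Hv}$.

\begin{corollary}\label{c:newton}
Under \eqref{eq:new}, one round with at most $8d$ numbers per machine gives a vector
$\hat p$ with $\|\hat p-p\|_H\le\frac\eta{\sqrt m}\|p\|_H$, with probability at least
$1-\delta$.
\end{corollary}

This is the error bound on which the local convergence analysis in \cite{DM19}
rests, so that analysis carries over to the smaller sample size.

A server that pools the data can make up for a smaller $k$ by using proportionally
more machines. With short messages, this stops being possible at order $\mu d\log d$.
The following bound applies to all protocols in our model, including those with
shared randomness and unlimited computation.

\begin{theorem}\label{t:comm}
Let $d\ge C$, $m\ge1$, $\mu\ge5$, $1\le b\le d^2$ and $k\le\frac1{10}\mu d\ln d$. For
all sufficiently large $n$ and every one-round protocol with $b$-bit messages, there
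is an instance on which the output $\hat p$ satisfies
\[
\|\hat p-p\|_H\ge\frac1{60}\min\Big\{1,\frac d{\sqrt{bm\ln d}}\Big\}\,\|p\|_H
\quad\text{with probability at least }\frac1{500}.
\]
The instance has coherence at most $\mu$, $\operatorname{rank}Z_i\le1$, $\|g\|=1$,
$B=\lambda I$, and $\|H\|,\lambda^{-1}\le(dm)^C$.
\end{theorem}

Thus, for large $m$ and small constant $\delta$, error $O(1/\sqrt m)$ costs
$\Omega(d^2/\log d)$ bits per machine at $k=\frac1{10}\mu d\ln d$. On the same class of
instances, a constant factor more samples brings the cost down to $O(d\log(dm))$
bits. This follows from Corollary~\ref{c:newton} and the rounding argument in
Appendix~\ref{a:bits}.

\subsection{Distributed uncertainty quantification}

Let $\Sigma=\frac1n\sum_ix_ix_i^\top$ be an invertible covariance matrix, and let
$\mu=\frac1d\max_ix_i^\top\Sigma^{-1}x_i$. Theorem~\ref{t:main} applies with $B=0$, so
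no auxiliary ridge term is needed. Under \eqref{eq:new}, a total of $2m$ numbers
gives $\tr(\Sigma^{-1})$ to relative error $\eta/\sqrt m$ with probability $1-\delta$.
A total of $m(d+1)$ numbers gives all diagonal entries of $\Sigma^{-1}$ to that
accuracy at once.

\subsection{Related work}

Uniform averaging of local Newton steps is analyzed in \cite{WRXM18}. Determinantal
averaging \cite{DM19} was extended to Poisson samples and stochastic gradients in
\cite{ZSZS26}, with an analysis that is asymptotic in $k$ or $m$. To our knowledge,
\eqref{eq:old} has remained the best published sample size in this model that is
independent of both $m$ and the condition number.

Several approaches reduce the inversion bias by using more information about the
data. Surrogate sketches \cite{DBPM20} rely on determinantal sampling, and the
sketches of \cite{DLDM21} mix many rows. The corrections for row sampling in
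\cite{NLLM25} use leverage scores and leave a polynomially small bias; see also
\cite{NGDL26}. Shrinkage \cite{ZP23} is asymptotically unbiased. Bootstrap and
extrapolation methods \cite{LS26} cancel any fixed number of terms of the bias, with
constants that depend on the spectrum. Products of independent samples in a Neumann
series \cite{ABH17,Sch24} give a geometrically small bias, at a rate that depends on
spectral bounds. A bias that is nonzero at fixed $k$ rules out \eqref{eq:goal} for
large $m$. The one-step estimator of \cite{HH15} reduces the bias of averaging with
a second round, in which Hessians are sent.

Our construction draws on several known ideas. Choosing predictable weights so that
a residual $I-W$ is small, which splits the error into a martingale and a product
term, is the decorrelation method of Deshpande, Mackey, Syrgkanis and Taddy
\cite{DMST18}. Theorem~\ref{t:identity} is a version of their decomposition. The
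matrix hyperbolic cosine potential comes from balancing problems \cite{Zou12}.
Bounding a norm with Gaussian probes goes back to \cite{Dix83}, and \eqref{eq:est}
has the form of a two-level Monte Carlo estimator \cite{Gil08}. The proof of
Theorem~\ref{t:comm} uses the Fisher information method of Barnes, Han and \"Ozg\"ur
\cite{BHO20}, together with ordinary additive secret sharing. What we add is the
bounded-step recursion of Lemma~\ref{l:residual}, its use in a one-round protocol
that is insensitive to conditioning, and a hard instance that hides a secret in rare
rows of the data.

\section{The expectation identity and the protocol}\label{s:protocol}

We first prove Theorem~\ref{t:identity}, and then specify the quantities in
\eqref{eq:est}.

\begin{proof}[Proof of Theorem~\ref{t:identity}]
Since $P_j$ and $H_j$ are independent, $\E[W]=\E[N]H$. Hence the left side equals
$X+\E[W](H^{-1}-X)-H^{-1}$, which is the right side.
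\end{proof}

We extend $F$ to all square matrices by $F(X)=F(\frac12(X+X^\top))$. If
$R=O_1\diag(\sigma_l)O_2^\top$ is a singular value decomposition and $\phi$ is an odd
function, we write $\phi(R)=O_1\diag(\phi(\sigma_l))O_2^\top$. For a sufficiently large
absolute constant $C_0$, set
\[
\theta=\Big\lceil C_0\ln\frac{2d}{\delta\eta}\Big\rceil,\qquad q=576\,\theta,\qquad
m_0=\frac{2000\,d^3}\delta,\qquad m_1=\Big\lfloor\frac m{7d}\Big\rfloor .
\]
We omit the index $t$ when discussing a single machine.

\paragraph{Splitting the sample.}
Each machine forms $q+2$ \emph{independent} Hessian samples: a \emph{pilot} $Q$ and a
spare $Q'$ of size $k/3$, and $H_1,\dots,H_q$ of size $k/(3q)$. This can be done
exactly. For each $i$, the required vector of $q+2$ independent Bernoulli variables
is nonzero with some probability $\pi\le k/n$. The machine keeps each index that it
holds with probability $\pi n/k$, and for each kept index it draws this vector
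conditioned on being nonzero.

\paragraph{The local estimate.}
Let $A_j=Q^{-1/2}H_jQ^{-1/2}$. Starting from $R_0=I$, the machine computes
\begin{equation}\label{eq:rec}
S_j=\frac8q\tanh\Big(\frac\theta2R_{j-1}\Big),\qquad R_j=R_{j-1}-S_jA_j,\qquad
j=1,\dots,q .
\end{equation}
Note that $\|S_j\|\le8/q$ always. For $P_j=Q^{-1/2}S_jQ^{-1/2}$, the matrices of
Theorem~\ref{t:identity} are
\[
N=Q^{-1/2}\Big(\sum_jS_j\Big)Q^{-1/2},\qquad W=I-Q^{-1/2}R_qQ^{1/2}.
\]
Every machine sends $F(N)$. If $m\le m_0$, the server outputs
$\hat F_m=\frac1m\sum_tF(N_t)$ and nothing else is sent. The remaining steps apply
when $m>m_0$.

\paragraph{The additional vectors.}
Each machine $t\le m_1$ independently draws $\xi\in\R^d$ and $\Xi\in\R^{d\times4}$ with
standard Gaussian entries, and a uniform $\zeta\in\{\pm1\}^d$. Along with $F(N)$, it
sends the $7d$ numbers
\[
u=(Q')^{1/2}\xi,\qquad V=Q^{-1/2}\Xi,\qquad y=Q^{-1/2}\zeta,\qquad
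z=Q^{1/2}R_q^\top\zeta .
\]
Since $7dm_1\le m$, the communication bounds in Theorem~\ref{t:main} hold. In both
regimes, a machine with a singular pilot sets $N,V,y,z$ to zero.

\paragraph{The server.}
The server forms $\Ht=\frac1{m_1}\sum_{t\le m_1}u_tu_t^\top$, and outputs zero if this
matrix is singular. Otherwise, for $t\le m_1$ it sets
\[
\widehat W_t=I-y_tz_t^\top,\qquad
a_t=\mathbf 1\big\{0<\tr(V_t^\top\Ht V_t)\le e^\theta\big\}.
\]
The test $a_t$ is needed because a pilot that misses a rare direction can have an
arbitrarily large inverse, and the machine may have no way to notice this.

For $P\succ0$, define a Euclidean norm on the range of $F$ by
\[
|f|_P=\min\big\{\|P^{1/2}XP^{1/2}\|_\Fr:\ F(X)=f\big\}.
\]
For all $t\le m$, the server sets $f_t=F(N_t)$ if $|F(N_t)|_{\Ht}\le24\sqrt d$, and
$f_t=0$ otherwise. It outputs \eqref{eq:est}, which it can evaluate because $F$ is
linear.

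\section{Finite-sample analysis}\label{s:analysis}

In this section we prove Theorem~\ref{t:main} and Corollary~\ref{c:newton}. We use
three standard inequalities.

\begin{lemma}\label{l:tools}
\begin{enumerate}
\item[(a)] \emph{(Matrix Freedman \cite{Tro11}.)} Let $X_i$ be $d\times d$ martingale
differences with $\|X_i\|\le\beta$. Suppose that $\sum_i\E_{i-1}[X_iX_i^\top]$ and
$\sum_i\E_{i-1}[X_i^\top X_i]$ have norm at most $\sigma^2$ almost surely. Then
$\Pr(\|\sum_iX_i\|\ge x)\le2d\,e^{-x^2/(4\sigma^2)}$ for $0\le x\le\sigma^2/\beta$.
\item[(b)] \emph{(A consequence of Lieb's theorem \cite{Tro12}.)} For a fixed
symmetric $Y$ and independent bounded symmetric $X_i$, we have
$\E\tr\exp(Y+\sum_iX_i)\le\tr\exp(Y+\sum_i\log\E e^{X_i})$.
\item[(c)] \emph{(Golden--Thompson; see \cite{Tro12}.)} For symmetric $X$ and $Y$, we
have $\tr e^{X+Y}\le\tr(e^Xe^Y)$.
\end{enumerate}
\end{lemma}

Let $K=\mu d$. Since $\ln(1/\eta)\le\eta^{-2}$, we can choose $C$ in \eqref{eq:new}, after
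$C_0$, so that
\begin{equation}\label{eq:kq}
k\ge6qK .
\end{equation}
The constants hidden in $O(\cdot)$ below do not depend on $C_0$ or $C$. Write
$\bar X=H^{-1/2}XH^{-1/2}$ and $X^\circ=H^{1/2}XH^{1/2}$. Then $0\preceq\bar Z_i\preceq KI$
and $\frac1n\sum_i\bar Z_i\preceq I$. A Hessian sample $X$ of size $s$ therefore satisfies
\begin{equation}\label{eq:var}
\bar X-I=\frac1s\sum_i\Big(b_i-\frac sn\Big)\bar Z_i,\qquad
\E\big[(\bar X-I)^2\big]\preceq\frac1{sn}\sum_i\bar Z_i^2\preceq\frac KsI .
\end{equation}
By \eqref{eq:kq}, $K/s\le\frac12$ for each $H_j$, and $K/s\le\frac1{2q}$ for $Q$ and $Q'$.

Call the pilot \emph{good} if $\|\bar Q-I\|\le\frac12$, and let $\chi$ be the indicator of
this event. Lemma~\ref{l:tools}(a) with $\beta=\sigma^2=\frac1{2q}$, and \eqref{eq:var},
give
\begin{equation}\label{eq:pilot}
\Pr(\chi=0)\le2d\,e^{-q/8}=2d\,e^{-72\theta},\qquad
\E\big[(\tr\bar Q)^2\big]\le d\,\E\|\bar Q\|_\Fr^2\le2d^2 .
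\end{equation}
For invertible $Q$, let $G=H^{1/2}Q^{-1/2}$ and $A=G^\top G=\E[A_j\mid Q]$. A good pilot
has $\frac12I\preceq A\preceq2I$.

The central step is to show that the bounded steps in \eqref{eq:rec} make the
residual exponentially small. The samples $H_j$ may have size only $O(K)$, so they
need not approximate $H$ in spectral norm. We therefore track a potential that is
exponential in the large singular values of $R_j$ and quadratic in the small ones.

\begin{lemma}\label{l:residual}
If the pilot is good, then $\E\big[\|R_q\|_\Fr^2\mid Q\big]\le d\,e^{-\theta}$.
\end{lemma}

\begin{proof}
Define
\[
\Phi(R)=\sum_{l=1}^d\big(\cosh(\theta\sigma_l(R))-1\big),\qquad
\D(X)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},
\]
so that $\tr\exp\D(\theta R)=2d+2\Phi(R)$. Condition on $Q,H_1,\dots,H_{j-1}$, and write
\[
R=R_{j-1},\quad\Phi=\Phi(R),\quad T=\tanh(\theta R/2),\quad
\mathcal X=\exp\D(\theta R),\quad s=8\theta/q=1/72 .
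\]
Then $\theta R_j=\theta R-sTA_j$ and $\|T\|\le1$. The two diagonal blocks of
$\mathcal X-I$ are positive semidefinite, each with trace $\Phi$. The upper right block
of $\mathcal X$ is $\sinh(\theta R)$.

We need two deterministic bounds. First, $\sinh(x)\tanh(x/2)=\cosh x-1$, so
$\sinh(\theta R)^\top T$ is positive semidefinite with trace $\Phi$. Since
$A\succeq\frac12I$,
\begin{equation}\label{eq:drift}
\tr\big(\mathcal X\D(TA)\big)=2\tr\big(\sinh(\theta R)^\top TA\big)\ge\Phi .
\end{equation}
Second, let $C_i$ be symmetric matrices with $\sum_iC_i^2\preceq cI$. The matrix
\[
\sum_i\D(TC_i)^2=\diag\Big(T\sum_iC_i^2\,T^\top,\ \sum_iC_iT^\top TC_i\Big)
\]
has norm at most $c$. Its trace is at most $2c\|T\|_\Fr^2\le c\Phi$, because
$\tanh^2(x/2)\le(\cosh x-1)/2$. Writing $\mathcal X=I+(\mathcal X-I)$, we get
\begin{equation}\label{eq:second}
\tr\Big(\mathcal X\sum_i\D(TC_i)^2\Big)\le c\Phi+2c\Phi=3c\Phi .
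\end{equation}

Now let $\gamma=k/(3qn)$ and $Y_i=\frac{3q}kQ^{-1/2}Z_iQ^{-1/2}$, so that
$A_j=A+\sum_i(b_i-\gamma)Y_i$ with independent $b_i\sim\mathrm{Bernoulli}(\gamma)$. By
\eqref{eq:kq}, $0\preceq Y_i\preceq\frac{3qK}kA\preceq I$. Hence
$\gamma\sum_iY_i^2\preceq\gamma\sum_iY_i\preceq A\preceq2I$.

The matrices $X_i=-s(b_i-\gamma)\D(TY_i)$ have mean zero and norm at most $1$. The
inequality $e^x\le1+x+x^2$ on $[-1,1]$ and operator monotonicity of the logarithm give
$\log\E e^{X_i}\preceq\E X_i^2$. Moreover,
\[
\sum_i\E X_i^2\preceq\Upsilon:=s^2\gamma\sum_i\D(TY_i)^2,\qquad\|\Upsilon\|\le2s^2 .
\]
The matrix $Y=-s\D(TA)+\Upsilon$ has norm at most $2s+2s^2\le1$, and
\[
Y^2\preceq2s^2\D(TA)^2+2\Upsilon^2\preceq2s^2\D(TA)^2+\Upsilon .
\]
Lemma~\ref{l:tools}(b), monotonicity of the trace exponential, and
Lemma~\ref{l:tools}(c) yield
\[
2d+2\,\E\Phi(R_j)\le\tr\exp\big(\D(\theta R)+Y\big)\le\tr\big(\mathcal X(I+Y+Y^2)\big).
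\]
We apply \eqref{eq:drift}, and we apply \eqref{eq:second} both to the family
$\sqrt\gamma\,Y_i$ with $c=2$ and to the single matrix $A$ with $c=4$. This gives
\begin{align*}
2\,\E\Phi(R_j)&\le2\Phi-s\tr\big(\mathcal X\D(TA)\big)+2\tr(\mathcal X\Upsilon)
+2s^2\tr\big(\mathcal X\D(TA)^2\big)\\
&\le(2-s+12s^2+24s^2)\,\Phi=(2-s/2)\,\Phi .
\end{align*}
Iterating over $j$, and using $sq/4=2\theta$ and $\Phi(I)\le de^\theta/2$, we obtain
$\E[\Phi(R_q)\mid Q]\le de^{-\theta}/2$. Finally, $\Phi(R)\ge\theta^2\|R\|_\Fr^2/2$ and
$\theta\ge1$.
\end{proof}

Next we separate the error of $N$ into a martingale and the residual. Let
$D_j=I-\bar H_j$ and
\[
M=\sum_jGS_jG^\top D_j,\qquad J=GR_qG^{-1},\qquad
\hat J=G\zeta\zeta^\top R_qG^{-1}=H^{1/2}yz^\top H^{-1/2}.
\]
We set these three matrices to zero if $Q$ is singular. For invertible $Q$, we have
$A_j=G^\top(I-D_j)G$, and therefore
\begin{equation}\label{eq:split}
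R_qG^{-1}=G^{-1}-\sum_jS_jG^\top+\sum_jS_jG^\top D_j,\qquad N^\circ=I+M-J .
\end{equation}
Given $Q$, the terms of $M$ are martingale differences. Also, $J$ is the expectation
of $\hat J$ over $\zeta$.

\begin{lemma}\label{l:mart}
With probability at least $1-\delta/3$, we have
$\big\|\frac1m\sum_t\chi_tM_t\big\|\le\frac\eta{2\sqrt m}$.
\end{lemma}

\begin{proof}
Condition on all pilots. Expand each $D_j$ by \eqref{eq:var}, and reveal the Bernoulli
variables in lexicographic order of $(t,j,i)$. The increments are
\[
-\frac{\chi_t}m\,G_tS_{t,j}G_t^\top\cdot\frac{3q}k\Big(b_{t,j,i}-\frac k{3qn}\Big)\bar Z_i .
\]
The factor $\chi_tG_tS_{t,j}G_t^\top$ is predictable and has norm at most $16/q$. So
each increment has norm at most $\beta=48K/(km)$. By \eqref{eq:var}, both quadratic
variations have norm at most
\[
\sigma^2=mq\cdot\frac1{m^2}\Big(\frac{16}q\Big)^2\cdot\frac{3qK}k=\frac{768K}{km}.
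\]
Since $\sigma^2/\beta=16$, Lemma~\ref{l:tools}(a) applies. The failure probability is at
most $2d\exp(-\eta^2k/(12288K))$, which is at most $\delta/3$ by \eqref{eq:new}.
\end{proof}

All other contributions are so small that second moments will suffice. Call a
random scalar or matrix $X$ \emph{negligible} if $\E\|X\|_\Fr^2=O(d^3e^{-\theta})$. For the
analysis, we let all $m$ machines draw $\Xi$ and $\zeta$, so that $a_t$ and $U_t$ are
defined for every $t$. The matrix $\Ht$ depends only on the variables $Q'_t$ and
$\xi_t$, which are used nowhere else. Given $\Ht$, the machines are therefore still
independent and identically distributed.

\begin{lemma}\label{l:screen}
Condition on $\Ht$, and suppose that $\frac12H\preceq\Ht\preceq\frac32H$. Then each of the
following is negligible:
\[
\sqrt d\,(1-\chi a),\qquad\chi(1-a)M,\qquad(1-\chi)aM,\qquad a\hat J,\qquad aJ .
\]
\end{lemma}

\begin{proof}
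A singular pilot has $a=\chi=0$. For invertible $Q$, let $\Lambda=\max\{1,\|A\|\}$.
Martingale differences are orthogonal and $\E\|D_j\|_\Fr^2\le d/2$, so
\begin{equation}\label{eq:M}
\E\big[\|M\|_\Fr^2\mid Q\big]\le q\,(8\Lambda/q)^2\,d/2\le\Lambda^2d .
\end{equation}
In the same way, \eqref{eq:split} and $\|G^{-1}\|_\Fr^2=\tr\bar Q$ give
$\E[\|R_qG^{-1}\|_\Fr^2\mid Q]\le3(\tr\bar Q+64\Lambda d+\Lambda d)$. Since
$\|G\zeta\|^2\le\Lambda d$ and $\E[\zeta\zeta^\top]=I$,
\begin{equation}\label{eq:J}
\E\big[\|\hat J\|_\Fr^2\mid Q\big]\le\Lambda d\,\E\big[\|R_qG^{-1}\|_\Fr^2\mid Q\big]
\le195\,\Lambda^2d\,(d+\tr\bar Q).
\end{equation}
Given $Q$, the variable $a$ depends only on $\Xi$, so it is independent of $(M,\hat J)$.

\emph{Good pilots.} Here $0<\tr(V^\top\Ht V)\le3\|\Xi\|_\Fr^2$ almost surely. Markov's
inequality gives $\Pr(a=0\mid Q)\le12de^{-\theta}$. Together with \eqref{eq:pilot} and
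\eqref{eq:M}, this shows that the first two quantities are negligible. The first
inequality in \eqref{eq:J} and Lemma~\ref{l:residual} give
$\E\|\chi\hat J\|_\Fr^2\le4d^2e^{-\theta}$.

\emph{Other pilots.} If $a=1$, then $\tr(\Xi^\top A\Xi)=\tr(V^\top HV)\le2e^\theta$. The
left side is at least $\|A\|$ times a chi-squared variable with four degrees of
freedom. Such a variable is at most $x$ with probability at most $x^2/8$. Hence
$\Pr(a=1\mid Q)\le e^{2\theta}/\Lambda^2$. This cancels the factor $\Lambda^2$ in
\eqref{eq:M} and \eqref{eq:J}, which is why no condition number appears. By
Cauchy--Schwarz and \eqref{eq:pilot},
\[
\E\big[(1-\chi)a\,(\|M\|_\Fr^2+\|\hat J\|_\Fr^2)\big]
\le196\,de^{2\theta}\,\E\big[(1-\chi)(d+\tr\bar Q)\big]=O(d^{5/2}e^{-34\theta}).
\]
Thus $(1-\chi)aM$ and $a\hat J$ are negligible. So is $aJ$, by Jensen's inequality over
$\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
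Since $F$ depends only on the symmetric part of its argument, it suffices to find a
matrix $X$ with $F(X)=\hat F_m$ and $\|X^\circ-I\|\le\eta/\sqrt m$. We will exhibit $X$,
an event $\mathcal E$ of probability at least $1-\delta/3$, and a random variable
$\rho\ge0$ such that
\begin{equation}\label{eq:plan}
\|X^\circ-I\|\le\Big\|\frac1m\sum_t\chi_tM_t\Big\|+\rho\quad\text{on }\mathcal E,\qquad
\E[\mathbf 1_{\mathcal E}\,\rho^2]=O\Big(\frac{d^3m_0e^{-\theta}}m\Big).
\end{equation}
By Markov's inequality, the probability that $\mathcal E$ holds and
$\rho>\eta/(2\sqrt m)$ is then $O(d^6e^{-\theta}/(\delta\eta^2))$. This is at most $\delta/3$
for large $C_0$, and the theorem follows from Lemma~\ref{l:mart}.

\emph{The case $m\le m_0$.} Take $X=\frac1m\sum_tN_t$, and let $\mathcal E$ be the event that
all pilots are good. It fails with probability at most
$2dm_0e^{-72\theta}\le\delta/3$. By \eqref{eq:split}, we may take
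$\rho=\frac1m\sum_t\chi_t\|J_t\|$. Lemma~\ref{l:residual} gives $\E\rho^2\le4de^{-\theta}$,
which proves \eqref{eq:plan} because $m_0/m\ge1$.

\emph{The case $m>m_0$.} We use only that $m/(14d)\le m_1\le m$. We have
$\E[uu^\top]=H$, and $\E\|H^{-1/2}u\|^4\le3\,\E[(\tr\bar Q')^2]\le6d^2$. Therefore
\[
\E\big\|H^{-1/2}\Ht H^{-1/2}-I\big\|_\Fr^2\le6d^2/m_1\le84d^3/m .
\]
Let $\mathcal E$ be the event that this Frobenius norm is at most $\frac12\sqrt{m_0/m}$.
It fails with probability at most $336d^3/m_0\le\delta/3$. Condition on a value of $\Ht$
in $\mathcal E$. Then Lemma~\ref{l:screen} applies, and $\Delta=(\Ht^{-1})^\circ-I$
satisfies $\|\Delta\|\le\sqrt{m_0/m}\le1$.

From \eqref{eq:split} and the definition of $U$,
\begin{equation}\label{eq:U}
U^\circ=I+\Delta+a\big(N^\circ-(I-\hat J)(I+\Delta)\big)=I+a(M+\hat J-J)+L\Delta,
\end{equation}
where $L=(1-a)I+a\hat J$. We rewrite this as
\[
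U^\circ-I=\chi M+\Psi+L\Delta,\qquad\Psi=a(\hat J-J)+(1-\chi)aM-\chi(1-a)M .
\]
By Lemma~\ref{l:screen}, $L$ and $\Psi$ are negligible. Also $\E\Psi=0$, because $a$ and
$\chi$ are determined by $(Q,\Xi)$, while $M$ and $\hat J-J$ have mean zero given
$(Q,\Xi)$. Using independence for the first average and convexity for the second,
\begin{equation}\label{eq:rest}
\E\Big\|\frac1m\sum_t\Psi_t\Big\|_\Fr^2=O\Big(\frac{d^3e^{-\theta}}m\Big),\qquad
\E\Big\|\frac1m\sum_tL_t\Delta\Big\|_\Fr^2=O\Big(\frac{d^3m_0e^{-\theta}}m\Big).
\end{equation}

It remains to account for the fact that the server knows $F(U_t)$ only for
$t\le m_1$. With $v_t=F(U_t)-f_t$, we have
\[
\hat F_m=F\Big(\frac1m\sum_{t=1}^mU_t\Big)+\bar v,\qquad
\bar v=\frac1{m_1}\sum_{t=1}^{m_1}v_t-\frac1m\sum_{t=1}^mv_t .
\]
We claim that $|v_t|_H$ is negligible. On $\mathcal E$ we have
$\frac12|\cdot|_H\le|\cdot|_{\Ht}\le\frac32|\cdot|_H$, so $|f|_H\le48\sqrt d$ always.
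If $\chi a=1$, then $\|N^\circ\|\le16$, so no truncation occurs and $f=F(N)$. In this case
$U^\circ-N^\circ=\hat J(I+\Delta)$, and thus $|v|_H\le2\|a\hat J\|_\Fr$. If $\chi a=0$, then
$aM=(1-\chi)aM$, and \eqref{eq:U} gives
\[
|v|_H\le49\sqrt d\,(1-\chi a)+\|(1-\chi)aM\|_\Fr+\|a(\hat J-J)\|_\Fr+\|L\|_\Fr .
\]
The claim follows from Lemma~\ref{l:screen}.

The $v_t$ are independent and identically distributed, and their means cancel in
$\bar v$. Since $|\cdot|_H$ is Euclidean,
\[
\E|\bar v|_H^2=\Big(\frac1{m_1}-\frac1m\Big)\,\E|v-\E v|_H^2=O(d^4e^{-\theta}/m).
\]
Choose $Y$ with $F(Y)=\bar v$ and $\|Y^\circ\|_\Fr=|\bar v|_H$, and take
$X=\frac1m\sum_tU_t+Y$. Let $\rho$ be the sum of $|\bar v|_H$ and the two norms in
\eqref{eq:rest}. Then \eqref{eq:plan} holds, because $d\le m_0$.
\end{proof}

The proof also covers the choice $m_1=m$, in which every machine sends $r+7d$ numbers.
In that version the $f_t$ cancel in \eqref{eq:est}. The matrix $\hat X$ is then the
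symmetric part of $\frac1m\sum_tU_t$, and it does not depend on $F$.

\begin{proof}[Proof of Corollary~\ref{c:newton}]
Take $F(X)=Xg$ for symmetric $X$. On the event \eqref{eq:goal},
\[
\|\hat p-p\|_H=\|(\hat X^\circ-I)H^{-1/2}g\|\le\frac\eta{\sqrt m}\|p\|_H.\qedhere
\]
\end{proof}

\section{Lower bounds}\label{s:lower}

In this section we prove Theorems~\ref{t:stat} and~\ref{t:comm}. Both use random
instances. Let $K=\mu d$, and let $\nu$ be a distribution on $\R^d$ such that
$\Sigma=\E[xx^\top]$ is invertible and $x^\top\Sigma^{-1}x\le0.9K$ almost surely. Draw
$x_1,\dots,x_n$ independently from $\nu$, and set $Z_i=x_ix_i^\top$ and $B=\lambda I$.

We compare this with the \emph{Poisson model}. There, each machine independently
receives $\mathrm{Poisson}(k)$ independent draws from $\nu$, and it uses private
randomness to label them with uniformly random distinct indices.

\begin{lemma}\label{l:poisson}
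Fix $d,k,m,K$ and $0<\tau\le0.1$, and suppose that $\lambda I\preceq\frac\tau2\Sigma$. As
$n\to\infty$, the following hold uniformly in $\nu$. With probability $1-o(1)$, we have
$(1-\tau)\Sigma\preceq H\preceq(1+\tau)\Sigma$ and the coherence is at most $\mu$. The joint
law of the machines' inputs is within $o(1)$ of the Poisson model in total variation.
\end{lemma}

\begin{proof}
We have $\E\|\frac1n\sum_i\Sigma^{-1/2}Z_i\Sigma^{-1/2}-I\|_\Fr^2\le K^2/n$, which gives the
bound on $H$. That bound implies $Z_i\preceq0.9K\Sigma\preceq KH$. Some index is held by
two machines with probability at most $m^2k^2/n$. Otherwise, all the points held are
independent draws from $\nu$. Finally, $\mathrm{Binomial}(n,k/n)$ tends to
$\mathrm{Poisson}(k)$ in total variation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:stat}]
Let $\alpha=\eta/\sqrt m\le\frac12$ and $K'=0.9K\ge4.5d$. Under $\nu_0$, the point $x$ equals
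$\sqrt{K'}e_i$ with probability $1/K'$ for each $i\le d$, and is zero otherwise. For
$1\le j\le d$, obtain $\nu_j$ by moving mass $5\alpha/K'$ from zero to $\sqrt{K'}e_j$. Then
$\Sigma_0=I$ and $\Sigma_j=I+5\alpha e_je_j^\top$.

Let $\mathcal E_j$ be the event that $\hat X$ lies between $(1\pm1.1\alpha)\Sigma_j^{-1}$.
Comparing diagonal entries shows that $\mathcal E_0,\dots,\mathcal E_d$ are disjoint,
because $1+1.1\alpha<(1-1.1\alpha)(1+5\alpha)$.

Suppose that, for arbitrarily large $n$, some estimator satisfies \eqref{eq:goal} with
probability $1-\delta$ on every admissible instance. Let $\mathbb P_j$ be the Poisson
model for $\nu_j$. Lemma~\ref{l:poisson}, with $\tau$ and $\lambda>0$ small enough, gives an
estimator with $\mathbb P_j(\mathcal E_j)\ge1-2\delta\ge\frac34$ for all $j$. Some $j\ge1$ then
has $\mathbb P_0(\mathcal E_j)\le2\delta/d$. By the data processing inequality and
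$d/\delta\ge8$,
\[
\mathrm{KL}(\mathbb P_j\,\|\,\mathbb P_0)\ge\frac34\ln\frac d{2\delta}-\ln2
\ge\frac14\ln\frac d{2\delta}\ge\frac16\ln\frac d\delta .
\]
On the other hand, the total counts of the $d+1$ possible points are independent
Poisson variables and form a sufficient statistic. Only two of their means differ
between $\mathbb P_j$ and $\mathbb P_0$. Since
$\mathrm{KL}(\mathrm{Poisson}(a)\,\|\,\mathrm{Poisson}(a'))\le(a-a')^2/a'$,
\[
\mathrm{KL}(\mathbb P_j\,\|\,\mathbb P_0)\le\frac{km}{K'}(5\alpha)^2\Big(1+\frac1{K'-d}\Big)
\le\frac{36\,k\eta^2}K .
\]
Hence $k\ge\frac1{216}K\eta^{-2}\ln(d/\delta)$, a contradiction.
\end{proof}

For Theorem~\ref{t:comm}, we build a Hessian that contains about $d/3$ mean estimation
problems, of which the Newton step requires one. The index of that problem is split
into shares, and the shares are stored in rare points. Almost every machine misses a
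share, so it cannot tell which problem deserves its $b$ bits.

\begin{lemma}[van Trees inequality \cite{GL95}]\label{l:vt}
Let $\omega$ have density $\epsilon^{-1}\cos^2(\pi\omega/(2\epsilon))$ on
$[-\epsilon,\epsilon]$. Consider an observation with finitely many values, whose
probabilities are positive and continuously differentiable in $\omega$, and let
$\mathcal I(\omega)$ be its Fisher information. Then every estimator satisfies
$\E(\hat\omega-\omega)^2\ge1/(\E\,\mathcal I(\omega)+\pi^2/\epsilon^2)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:comm}]
Set
\[
h=\lfloor d/3\rfloor\ge d/4,\qquad h'=d-2h,\qquad K'=K/5\ge d,\qquad
\epsilon=\frac12\min\Big\{1,\frac d{\sqrt{bm\ln d}}\Big\}.
\]
The assumption on $k$ reads $k/K'\le\frac12\ln d$.

\emph{The instance.} Draw the following independently: a uniform index
$j^*\in\{1,\dots,h\}$; an $h\times h$ matrix $\Omega=(\omega_{lj})$, with columns $\omega_j$,
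whose entries are independent with the density of Lemma~\ref{l:vt}; and vectors
$w_1,\dots,w_{h'}$ uniform on $[0,d^2]^h$, with average $\bar w$. The \emph{shares} are
\[
s_i=w_i-\bar w-e_{j^*}/\sqrt{h'},\qquad\text{so that}\qquad\sum_is_i=-\sqrt{h'}\,e_{j^*}.
\]
The distribution $\nu$ on $\R^{h'}\times\R^h\times\R^h$ gives probability $1/K'$ to each of
the following $h'+h$ types, and the remaining probability to zero.
\begin{itemize}
\item A \emph{key} of type $i\le h'$ is the point $\sqrt{K'}\,(e_i,s_i,0)$.
\item A \emph{measurement} of type $j\le h$ is the point $\sqrt{K'}\,(0,e_j,y/\sqrt h)$,
where $y\in\{\pm1\}^h$ has independent entries and mean $\omega_j$.
\end{itemize}
Let $S$ be the matrix with columns $s_i$. Then $\Sigma=L\diag(I,I,\Gamma)L^\top$, where
\[
L=\begin{pmatrix}I&0&0\\S&I&0\\0&\Omega/\sqrt h&I\end{pmatrix},\qquad
\Gamma=\diag\Big(1-\frac1h\sum_j\omega_{lj}^2\Big)_{l\le h},\qquad
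\tfrac34I\preceq\Gamma\preceq I .
\]
The map $L^{-1}$ sends a key to $\sqrt{K'}(e_i,0,0)$ and a measurement to
$\sqrt{K'}(0,e_j,(y-\omega_j)/\sqrt h)$. Hence $x^\top\Sigma^{-1}x\le4K'\le0.9K$. Also,
$\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are $d^{O(1)}$.

Take $g=(\mathbf 1/\sqrt{h'},0,0)$ and $p^*=\Sigma^{-1}g$. Then
$L^{-1}g=(\mathbf 1/\sqrt{h'},\,e_{j^*},\,-\omega_{j^*}/\sqrt h)$. It follows that
$\|p^*\|_\Sigma^2\le3$, and that the third block of $p^*$ is
$p_3^*=-\Gamma^{-1}\omega_{j^*}/\sqrt h$.

\emph{Reduction to estimating $\omega_{j^*}$.} We work in the Poisson model until the
last step. Fix $j^*$ and all entries of $\Omega$ other than $\omega_{lj^*}$. The $l$th entry
of $-\sqrt h\,p_3^*$ is $\omega_{lj^*}/\Gamma_{ll}$. As a function of
$\omega_{lj^*}\in[-\epsilon,\epsilon]$, it has derivative at least $1$. Project the $l$th entry
of $-\sqrt h\,\hat p_3$ onto the range of this function, and let
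$\hat\omega_l\in[-\epsilon,\epsilon]$ be the preimage. Then
$\|\hat\omega-\omega_{j^*}\|^2\le h\|\hat p_3-p_3^*\|^2$. Since
$\|v\|_\Sigma^2\ge v_3^\top\Gamma v_3$ for every $v$,
\begin{equation}\label{eq:reduce}
\frac{\|\hat p-p^*\|_\Sigma^2}{\|p^*\|_\Sigma^2}\ge\frac{\mathcal R}4,\qquad
\text{where }\ \mathcal R=\frac1h\|\hat\omega-\omega_{j^*}\|^2\le4\epsilon^2 .
\end{equation}

\emph{The information in one message.} Let $\mathcal C$ consist of $j^*$, the shares, the
number of points of each type on each machine (including zeros), and all randomness
of the protocol. It is independent of $\Omega$. Given $\mathcal C$ and $\Omega$, the messages
are independent, and each is a function of finitely many signs.

Fix a machine, with message $\mathsf M$ and with $n_j$ measurements of type $j$. Let
$n_*=\max_jn_j$. The score of $\omega_{lj}$ is
$\psi_{lj}=\sum(y_l-\omega_{lj})/(1-\omega_{lj}^2)$, summed over these $n_j$ measurements.
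The Fisher information of the message about $\omega_{lj}$ is
$\mathcal I_{lj}=\E\big[\E[\psi_{lj}\mid\mathsf M]^2\big]$.

The scores are independent, and Hoeffding's lemma gives
$\E e^{\langle v,\psi\rangle}\le e^{n_*\|v\|^2}$ for all $v\in\R^{h^2}$. Suppose that a value of
$\mathsf M$ has probability $\pi_0>0$, and let $v$ be the conditional mean of $\psi$ given that
value. For $n_*\ge1$, Jensen's inequality gives
\[
\pi_0\,e^{\|v\|^2/(2n_*)}\le\E e^{\langle v,\psi\rangle/(2n_*)}\le e^{\|v\|^2/(4n_*)} .
\]
So $\|v\|^2\le4n_*\ln(1/\pi_0)$, which is also true for $n_*=0$. The entropy of
$\mathsf M$ is at most $b\ln2$, and hence $\sum_{l,j}\mathcal I_{lj}\le3n_*b$. Each $n_j$ is
$\mathrm{Poisson}(k/K')$, so
\[
\E n_*\le\ln(h\,\E e^{n_1})=\ln h+(e-1)k/K'\le2\ln d .
\]

\emph{The index is hidden.} Let $\mathsf K$ be the multiset of keys that the machine
holds. The quantity $\mathcal I_{lj}$ is a function of $\mathsf K$, of $\Omega$, of the other
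counts, and of the randomness of the protocol. The last three are jointly independent
of $(j^*,\mathsf K)$. Let $I_j(\mathsf K)$ be the expectation of $\sum_l\mathcal I_{lj}$ over
them. We have shown that
\[
\sum_jI_j(\mathsf K)\le6b\ln d\qquad\text{for every value of }\mathsf K .
\]
Define $\mathsf K^0$ like $\mathsf K$, but with shares $w_i-\bar w$. It is independent of
$j^*$. The machine holds keys of all types with probability
\[
(1-e^{-k/K'})^{h'}\le e^{-h'/\sqrt d}\le1/d
\]
for large $d$. Suppose instead that type $i_0$ is missing. Adding $\sqrt{h'}e_{j^*}$ to
$w_{i_0}$ turns $w_i-\bar w$ into $s_i$ for every $i\ne i_0$. This shift changes the law of
$w_{i_0}$ by $\sqrt{h'}/d^2\le1/d$ in total variation. So $(j^*,\mathsf K)$ and
$(j^*,\mathsf K^0)$ are within $2/d$ in total variation, and
\[
\E\sum_l\mathcal I_{lj^*}=\E\,I_{j^*}(\mathsf K)\le\Big(\frac1h+\frac2d\Big)6b\ln d
\le\frac{36\,b\ln d}d .
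\]

\emph{Conclusion.} For each $l$, apply Lemma~\ref{l:vt} to $\omega_{lj^*}$, conditionally
on $\mathcal C$ and on the other entries of $\Omega$. The probabilities of the attainable
messages are positive polynomials in $\omega_{lj^*}$, and Fisher information adds over
the machines. Averaging over $l$ and over the conditioning, Jensen's inequality gives
\[
\E\mathcal R\ge\Big(\frac{144\,mb\ln d}{d^2}+\frac{\pi^2}{\epsilon^2}\Big)^{-1}
\ge\frac{\epsilon^2}{46}.
\]
Since $\mathcal R\le4\epsilon^2$, we get
$\Pr(\mathcal R\ge\epsilon^2/100)\ge\frac14(\frac1{46}-\frac1{100})>\frac1{400}$. On this event,
\eqref{eq:reduce} gives $\|\hat p-p^*\|_\Sigma\ge\frac\epsilon{20}\|p^*\|_\Sigma$.

Finally, apply Lemma~\ref{l:poisson} with $\tau=\epsilon/100$ and $\lambda=(dm)^{-C}$. This
$\lambda$ is admissible because $b\le d^2$ implies $\epsilon^2\ge1/(4m\ln d)$. When
$(1-\tau)\Sigma\preceq H\preceq(1+\tau)\Sigma$, we have
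$\|p-p^*\|_\Sigma\le\frac\epsilon{99}\|p^*\|_\Sigma$ and $\|p\|_H^2\le\|p^*\|_\Sigma^2/(1-\tau)$.
So, with probability at least $\frac1{400}-o(1)$, the random instance has the required
properties and
\[
\frac{\|\hat p-p\|_H}{\|p\|_H}\ge(1-\tau)\Big(\frac\epsilon{20}-\frac\epsilon{99}\Big)
\ge\frac\epsilon{30}.
\]
For large $n$, some fixed instance with these properties therefore has this error with
probability at least $\frac1{500}$.
\end{proof}

\appendix
\section{Rounding the messages}\label{a:bits}

Corollary~\ref{c:newton} counts real numbers, whereas Theorem~\ref{t:comm} counts bits.
The following lemma puts them in the same model.

\begin{lemma}
Let $B=\lambda I\succ0$, $\|g\|=1$ and
$\Pi\ge2dm(1+\|H\|)(1+\lambda^{-1})/(\delta\eta)$, where $\Pi$ is public. Under
\eqref{eq:new}, messages of $O(d\log\Pi)$ bits give
$\|\hat p-p\|_H\le\frac{2\eta}{\sqrt m}\|p\|_H$ with probability at least $1-3\delta$.
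\end{lemma}

\begin{proof}
Use the version with $m_1=m$, in which there is no truncation. Every pilot satisfies
$Q\succeq\lambda I$, so the positivity condition in $a_t$ can be dropped. Moreover,
$\|N\|\le8/\lambda$ and $\|R_q\|\le1+8\max_j\|H_j\|/\lambda$. Apply Markov's inequality and a
union bound to the traces of the Hessian samples and to the norms of the Gaussian
vectors. With probability $1-\delta$, all transmitted numbers are at most $\Pi^{C_1}$ in
absolute value, for an absolute constant $C_1$.

Suppose that $m>m_0$. On the event $\mathcal E$ from the proof of Theorem~\ref{t:main}, we
have $\Ht\succeq\frac\lambda2I$. Given $Q$, $\Ht$ and $\Xi/\|\Xi\|_\Fr$, the statistic
$\tr(V^\top\Ht V)$ is a fixed multiple of a chi-squared variable with $4d$ degrees of
freedom. The logarithm of that variable has density $O(\sqrt d)$. So, with probability
$1-\delta$, no machine's statistic is within $\Pi^{-C_2}$ of $e^\theta$.

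On these events, the statistics are $\Pi^{O(1)}$-Lipschitz functions of the messages in
a neighborhood of radius $\Pi^{-O(1)}$. The same holds for the output when the $a_t$ are
fixed. For $m\le m_0$, the output is simply an average of the messages. Rounding to
multiples of $\Pi^{-C_3}$, with $C_3$ large enough, therefore changes no $a_t$. It moves
the output in the $H$-norm by at most
$\frac\eta{\sqrt m}\|H\|^{-1/2}\le\frac\eta{\sqrt m}\|p\|_H$.
\end{proof}

\end{document}
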